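# Learning about Stochastic Payoffs with Growing Memory: A Logarithmic Threshold for Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a myopic decision maker who learns signal-contingent payoffs from her own experience and *never* experiments. Matsushima (1998) proved that, under imperfect monitoring, she settles on one action if a run of bad outcomes of *fixed* length always overrides her past. We let the required length grow with the number $n$ of trials. Given inertia, full support and distinct minimal payoffs, she still settles when the length is $o(\log n)$, whatever she believes about the signals. Length $O(\log n)$ is not enough.

For i.i.d. problems we classify the recursive averaging rules whose gains, $\lambda_n$ for payoffs and $\theta_n$ for signals, are nonincreasing and at least of order $1/n$. She settles in generic full-support problems *if and only if* $\limsup\lambda_n\log n=\infty$ or $\theta_n\log n\to0$. The *maximin* prediction is generally valid only under the former condition. For a class of belief rules including empirical frequencies and constant gains, we also give a criterion for settling in each individual problem, exact apart from a knife edge.

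JEL Classification Numbers: D81, D83.

## 1. Introduction

A decision maker repeatedly selects an action, receives a payoff, and observes a noisy signal of the state of the world. She keeps a payoff evaluation for each action and signal, together with a belief about the next signal. In each period she either repeats her previous action or maximizes her subjective expected payoff. We ask when such a person eventually stops changing her action.

Matsushima (1998, Theorems 1 and 5) showed that she does so however accurate the signal is, as long as it is imperfect, and that the surviving action is maximin unless she is initially too pessimistic about it. His Assumption 4 drives this rigidity. It requires that a fixed number of identical outcomes nearly erase all earlier experience. A person who becomes ever harder to impress is therefore excluded, however slowly this happens.

This paper determines how far that assumption can be relaxed, and what happens beyond that point.

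First, the erasing run may have length $o(\log n)$ after $n$ trials, and this is needed only along a subsequence (Theorem 1). We retain Matsushima's history-dependent environment and his conditions of inertia, full support and distinct minimal payoffs. Settling then requires no assumption on beliefs. It also does not require his assumption that the evaluations of an action stay away from the minimal payoffs of the others. His basic theorem is a special case.

Second, the logarithmic scale is exact (Theorem 7). Consider i.i.d. problems, and let payoffs and signals be averaged recursively with nonincreasing gains $\lambda_n$ and $\theta_n$ of order at least $1/n$. Put
$$c=\limsup_{n\to\infty}\lambda_n\log n,\qquad \kappa=\limsup_{n\to\infty}\theta_n\log n .$$
Rigidity holds in generic full-support problems if and only if $c=\infty$ or $\kappa=0$, whereas the maximin prediction needs $c=\infty$. Thus, if one gain sequence serves both purposes, generic rigidity holds for short and for long memories, and fails precisely when $0<c<\infty$.

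Third, for these payoff rules and a class of belief rules, we attach an explicit number to each ordered pair of actions in an i.i.d. problem. When these numbers are nonzero, their signs decide whether the problem is rigid and which action, if any, a very optimistic decision maker is likely to settle on (Theorem 5). Full support is not needed here.

Besides Matsushima's paper, the closest work is Sarin and Vahid (1999), who obtained a maximin property for payoff assessments without signals. The underlying asymmetry, that underestimates go uncorrected, is the hot stove effect of Denrell and March (2001). At the opposite extreme of memory, Banihashem, Hajiaghayi, Shin and Slivkins (2023) and Slivkins, Xu and Zuo (2025) analyzed when greedy choice based on the whole sample misses the best action. Haupt and Narayanan (2022) found risk aversion in a sample-averaging rule that does experiment. Lamberton, Pagès and Tarrès (2004) studied which gains make a randomized reinforcement rule fallible. Our concern is the range between fixed gains and sample means, where the evaluations of a myopic learner can keep her from settling at all.

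The scale $\log n$ is familiar in probability. It appears for moving averages in Shepp (1964) and Erdős and Rényi (1970), for weighted sums in Kiesel and Stadtmüller (1996, 2000), and for stochastic approximation in Dupuis and Kushner (1989) and Benaïm (1999). Lemma 2 is a law of this type, adapted to several averages read at prescribed dates. The proof of Theorem 1 borrows Matsushima's device of running through all signals at the worst payoff.

Section 2 presents an example. Section 3 proves the basic theorem. Section 4 gives the criterion for individual problems, and Section 5 classifies the averaging rules. Section 6 treats almost perfect monitoring. Section 7 discusses consequences and limitations.

## 2. An Example

We take Matsushima's entrepreneur and change only the way she averages payoffs. The safe action pays $0$, and she knows this. The uncertain action pays $100$ in a boom and $-100$ in a recession. Booms occur independently with probability $p\in(0,1)$. After acting she sees a signal, $B$ or $R$, which misreports the state with small probability $\varepsilon>0$. She updates her belief about the signal with a constant gain $\theta\in(0,1)$.

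She has two evaluations of the uncertain action, one for each signal, both initially at least $100$. When this action is followed by a given signal for the $n$-th time, she moves the corresponding evaluation a fraction $\lambda_n$ of the way toward the payoff received.

If $\lambda_n$ is constant, a run of misreported recessions eventually makes both evaluations negative, and she abandons the uncertain action. Suppose instead that $\lambda_n\log n\to c$. Proposition 8 shows that there is a critical value
$$c^*(\varepsilon)=(\log 2)\log(1/\varepsilon)+O(1).$$
For $c>c^*(\varepsilon)$ she almost surely settles on the safe action. For $c<c^*(\varepsilon)$ she switches forever with positive probability, and this probability tends to one as her initial optimism grows.

The value has a simple informal reading. The longest run of misreported recessions in $n$ trials has length about $\log n/\log(1/\varepsilon)$. About $(\log2)/\lambda_n$ losses are needed to bring an evaluation from $100$ to $0$. At the critical value, these two lengths agree to first order.

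## 3. Assumptions and the Basic Theorem

Let $A$ and $\Phi$ be finite sets of *actions* and *signals*. In period $t\ge1$ the decision maker chooses $a(t)\in A$, and then receives a payoff $y(t)$ and a signal $\phi(t)$. The history $h^t$ records everything through period $t$, including unobserved states. The law of $(y(t),\phi(t))$ may depend on $h^{t-1}$ and $a(t)$. Her possibly random choices and her evaluations depend only on what she has observed.

After period $t\ge0$ she holds, for each action $a$, *payoff evaluations* $v^a_t=(v^{a,\phi}_t)_{\phi\in\Phi}$ and a *belief* $\delta^a_t\in\Delta(\Phi)$. An action is a *best response* in period $t+1$ if it maximizes
$$V^a_t=\delta^a_t\cdot v^a_t .$$
She *settles on* $a$ if $a(t)=a$ for all large $t$.

Vector inequalities are coordinatewise, a scalar added to a vector is added to every coordinate, and $\|\cdot\|$ is the maximum norm. Fix $\gamma\in(0,1)$.

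**Assumption 1:** For $t\geq 1$, the action $a(t+1)$ is either $a(t)$ or a best response. Given $h^t$, it is a best response with probability at least $\gamma$.

**Assumption 2:** For $t\ge1$, given $h^t$, we have $a(t+1)=a(t)$ with probability at least $\gamma$.

**Assumption 3:** If $(a(t),\phi(t))=(a,\phi)$, then $v^{a,\phi}_t\ge\min[y(t),v^{a,\phi}_{t-1}]$. Otherwise $v^{a,\phi}_t=v^{a,\phi}_{t-1}$.

**Assumption 4:** There are distinct numbers $m(a)$, $a\in A$, such that $a$ never pays less than $m(a)$. Given $h^{t-1}$ and $a(t)=a$, each outcome $(y(t),\phi(t))=(m(a),\phi)$ has probability at least $\gamma$.

These assumptions express absence of experimentation, inertia, learning from own experience, and full support. The *maximin action* $\hat a$ is the maximizer of $m$. The next two assumptions concern memory.

**Assumption 5:** For every $\mu>0$ there are positive integers $s_n$, with $\liminf s_n/\log n=0$, that have the following property. If $a$ has been chosen at most $n$ times through period $t$, and each of the last $s_n$ periods produced action $a$, payoff $m(a)$ and signal $\phi$, then $|v^{a,\phi}_t-m(a)|<\mu$.

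**Assumption 6:** For every $\mu>0$ there are positive integers $r_t=o(\log t)$ that have the following property. If each of the last $r_t$ periods through $t$ produced action $a$, payoff $m(a)$ and signal $\phi$, then $\delta^b_t(\phi)>1-\mu$ for all $b$.

Lévy's conditional Borel–Cantelli lemma says that, almost surely, adapted events occur infinitely often whenever their conditional probabilities have infinite sum (Williams (1991, Theorem 12.15)). Under Assumption 1 it yields the following fact.

> **(B)** Let each event $E_t$ be determined by $h^t$. Almost surely, if $E_t$ occurs infinitely often, then infinitely often $E_t$ occurs and $a(t+1)$ is a best response.

If $b$ is chosen finitely often, $v^b_\infty$ denotes its final evaluation vector.

**Theorem 1:** *Under Assumptions 1 through 5, the decision maker almost surely settles on some action $a^*$, and $\liminf_t v^{a^*,\phi}_t=m(a^*)$ for every $\phi$. If Assumption 6 also holds, then almost surely*
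$$v^{b,\phi}_\infty\le m(a^*)\quad\text{for all } b\ne a^*\text{ and all }\phi. \tag{1}$$
*In that case $a^*=\hat a$ almost surely, provided that $\max_\phi v_0^{\hat a,\phi}>m(a)$ for all $a\ne\hat a$.*

Matsushima's assumptions, with his constant $\varepsilon$, imply ours with $\gamma=\varepsilon^2$ and with $s_n$ and $r_t$ constant. He also requires every evaluation to be more than $\varepsilon$ away from the minimal payoffs of the other actions. Theorem 1 then gives $v^{a^*,\phi}_t\ge m(a^*)-\varepsilon>v^{b,\phi}_t$ and $a(t)=a^*$ for large $t$. By Assumptions 1 and 3, these relations persist along every reachable continuation. This is his Theorem 1.

**Proof of Theorem 1:** Fix $\mu>0$, an action $a$, and an ordering of $\Phi$. A *sweep of $a$ of order $n$* is a stretch of $|\Phi|s_n$ consecutive periods such that:

1. in each period, $a$ is chosen and pays $m(a)$;
2. the signals appear in the fixed ordering, each for $s_n$ periods;
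3. these choices of $a$ are among those numbered from $n/2$ to $n$.

By Assumptions 3 and 5, at the end of a sweep
$$|v^{a,\phi}_t-m(a)|<\mu\quad\text{for all }\phi. \tag{2}$$

Put $L=|\Phi|s_n+1$ and $J=\lfloor\lfloor n/2\rfloor/L\rfloor$. For $0\le j<J$, let $\tau_j$ be the period of the $(\lceil n/2\rceil+jL)$-th choice of $a$. Given the history through $\tau_j<\infty$, the next $L-1$ periods form a sweep with probability at least $\gamma^{2L}$, by Assumptions 2 and 4. Whether they do is known by period $\tau_{j+1}$. Hence
$$\Pr(a\text{ is chosen infinitely often and has no sweep of order }n)\le(1-\gamma^{2L})^J .$$
Along a subsequence with $s_n=o(\log n)$ we have $J\gamma^{2L}=n^{1-o(1)}$, so the bound tends to zero. Therefore, almost surely, every action chosen infinitely often has sweeps of arbitrarily high order. This holds simultaneously for all rational $\mu$ and all orderings.

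Suppose that $a$ and $b$ are both chosen infinitely often, with $m(a)-m(b)>2\mu$. After one sweep of $a$, its evaluations exceed $m(a)-\mu$ forever, by Assumptions 3 and 4. Infinitely often thereafter, all evaluations of $b$ are below $m(b)+\mu$, so that $V^b_t<V^a_t$ for any beliefs. By (B), one such period is followed by a choice other than $b$. From then on, by induction, the evaluations of $b$ are frozen and $b$ is neither the previous action nor a best response. This is a contradiction.

She therefore settles on some $a^*$. Inequalities (2) and Assumption 3 give $\liminf_t v_t^{a^*,\phi}=m(a^*)$.

Now impose Assumption 6 and replace $s_n$ by $\max[s_n,r_1,\dots,r_{2n}]$, which preserves Assumption 5. A sweep of $a^*$ of sufficiently high order $n$ ends by period $2n$. If $\phi$ is last in the ordering, then at the end of such a sweep, for $b\neq a^*$,
$$V^{a^*}_t<m(a^*)+\mu,\qquad V^b_t\ge v^{b,\phi}_\infty-2\mu\|v^b_\infty\| .$$
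If (1) failed for $(b,\phi)$, then, taking $\mu$ small, $a^*$ would infinitely often fail to be a best response. By (B), this is incompatible with settling on $a^*$.

Finally, $v^{\hat a,\phi}_t\ge\min[v^{\hat a,\phi}_0,m(\hat a)]$ for all $t$. Under the condition on $v_0^{\hat a}$, this contradicts (1) unless $a^*=\hat a$.

**Q.E.D.**

## 4. Characterization

To see what lies beyond Assumption 5, we turn to stationary problems and averaging rules. From here on we keep Assumption 1 and replace Assumptions 2 through 6 by those below.

**Assumption 7:** There are a distribution $\pi$ on $\Phi$ with all $\pi_\phi>0$, and distributions $F^{a,\phi}$ with bounded supports, such that the following holds. Given $h^{t-1}$ and $a(t)=a$, the signal has law $\pi$, and the payoff given signal $\phi$ has law $F^{a,\phi}$.

A *gain sequence* is a nonincreasing sequence $\lambda_n\in(0,1)$ with $\inf_n n\lambda_n>0$. Constant gains and the sample-mean gains $1/(n+1)$ are examples. Recall that $c=\limsup\lambda_n\log n\in[0,\infty]$.

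**Assumption 8:** There is a gain sequence such that, when $(a,\phi)$ occurs for the $n$-th time, in period $t$,
$$v^{a,\phi}_t=(1-\lambda_n)v^{a,\phi}_{t-1}+\lambda_ny(t).$$
The other payoff evaluations are unchanged. All actions share one belief $\delta_t$, which is a function of $\phi(1),\dots,\phi(t)$. The first action is a best response.

Call a set $T$ of periods *thick* if $|T\cap[1,n]|=n^{1-o(1)}$.

**Assumption 9:** There is a nonrandom, nonempty compact set $D\subset\Delta(\Phi)$ such that, almost surely:

(i) all limit points of $\delta_t$ lie in the convex hull of $D$;

(ii) the set $\{t:\|\delta_t-\delta\|<\eta\}$ is thick for every $\delta\in D$ and $\eta>0$.

Empirical frequencies satisfy Assumption 9 with $D=\{\pi\}$. Constant-gain beliefs satisfy it with $D$ the set of vertices of $\Delta(\Phi)$, since runs of any fixed length have positive frequency. With this latter $D$, part (i) holds for *every* belief rule.

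Let $\bar y^{a}$ be the vector of the means of the $F^{a,\phi}$. Define
$$\Lambda^{a,\phi}(\sigma)=\log\int e^{\sigma y}\,dF^{a,\phi}(y),\qquad G^{a,\phi}(\sigma)=\int_0^1\frac{\Lambda^{a,\phi}(\sigma u)}{u}\,du,$$
$$I^{a,\phi}(x)=\sup_{\sigma\in\mathbb R}\,[\sigma x-G^{a,\phi}(\sigma)].$$
For vectors, put $G^a(\sigma)=\sum_\phi G^{a,\phi}(\sigma_\phi)$ and $I^a(x)=\sum_\phi I^{a,\phi}(x_\phi)$. We omit superscripts when they are clear.

Each $G^{a,\phi}$ is convex and differentiable. Its derivative $\Lambda(\sigma)/\sigma$ equals the mean at $\sigma=0$ and tends to the endpoints of the support as $\sigma\to\pm\infty$. Hence $I^{a,\phi}$ is convex, lower semicontinuous and nonnegative, and vanishes exactly at the mean. It is finite and continuous strictly between the endpoints, and infinite beyond them.

For $c<\infty$, let
$$K^a=\{x\in\mathbb R^\Phi: I^a(x)\le c\}.$$
For $c=\infty$, let $K^a$ be the product of the convex hulls of the supports of the $F^{a,\phi}$. In both cases $K^a$ is compact and convex and contains $\bar y^a$. For $c=0$ it contains nothing else.

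The first lemma shows that $K^a$ describes the long-run fluctuations of the evaluations. Call a deterministic sequence $N(t)\in\mathbb Z^\Phi$ *regular* if, for every $\phi$:

- $N_\phi(t)$ is nondecreasing, $N_\phi(t)\le t$, and $N_\phi(t)/t\to\pi_\phi$;
- for all large $n$ and all $t\le n$, we have $N_\phi(t+\lceil\log^4n\rceil)-N_\phi(t)\ge\log^2n$.

The counts of i.i.d. signals are almost surely regular, because the longest wait for a signal during the first $2n$ periods is almost surely $O(\log n)$. Subtracting a fixed nonnegative integer vector preserves regularity.

**Lemma 2:** *Fix $a$, a gain sequence and a regular sequence $N(t)$. Let the $Y^\phi_k$ be independent with laws $F^{a,\phi}$, and let $X^\phi_k=(1-\lambda_k)X^\phi_{k-1}+\lambda_kY^\phi_k$, with any fixed initial values. For large $t$, put $Z_t=(X^\phi_{N_\phi(t)})_{\phi}$.*

*(i) Almost surely, all limit points of $Z_t$ lie in $K^a$.*

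*(ii) If $T$ is a deterministic thick set, $x\in K^a$ and $\eta>0$, then almost surely $Z_t\le x+\eta$ for infinitely many $t\in T$.*

**Proof:** In a coordinate with $N$ draws, write $P_k=\prod_{i=k+1}^N(1-\lambda_i)$. Then
$$X_N=P_0X_0+\sum_{k=1}^N\lambda_kP_kY_k,\qquad \lambda_kP_k=P_k-P_{k-1}. \tag{3}$$
For fixed $\sigma$, the function $\psi(u)=\Lambda(\sigma u)/u$ extends continuously to $u=0$, and $\int_0^1\psi=G(\sigma)$.

(i) For $c=\infty$ it suffices to note that $P_0\to0$. Let $c<\infty$. Choose $c<c_1<c_2$, and $\beta\in(0,1)$ with $c<\beta c_1$. Put $\bar\lambda=c_1/\log t$. For large $t$, we have $\lambda_k\le\bar\lambda$ whenever $k>t^\beta$.

Form $\tilde Z_t$ by keeping only the terms with $k>t^\beta$ in (3). The discarded weight tends to zero, because $\inf k\lambda_k>0$. Thus $\|Z_t-\tilde Z_t\|\to0$.

Since $\Lambda$ is convex and $\Lambda(0)=0$, in each coordinate
$$\bar\lambda\log \mathbb E\, e^{\sigma\tilde Z^\phi_t/\bar\lambda}
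=\sum_k\bar\lambda\,\Lambda\!\left(\frac{\lambda_k}{\bar\lambda}\sigma P_k\right)
\le\sum_k(P_k-P_{k-1})\psi(P_k)=G(\sigma)+o(1).$$
The last sum is a Riemann sum of mesh at most $\bar\lambda$ over an interval $[o(1),1]$. For a vector $\sigma$, independence and Markov's inequality now give
$$\Pr\big(\sigma\cdot\tilde Z_t\ge G^a(\sigma)+c_2\big)\le t^{-c_2/c_1+o(1)},$$
which is summable. Apply the Borel–Cantelli lemma for all rational $\sigma$ and all rational $c_2>c$. Every limit point $x$ satisfies $\sigma\cdot x-G^a(\sigma)\le c$ for rational $\sigma$, hence for all $\sigma$. Thus $I^a(x)\le c$.

(ii) For $c=0$ this follows from (i). Let $c>0$, and let $n\to\infty$ along a subsequence with $\lambda_n\log n\to c$.

From the later half of the elements of $T\cap[1,n]$, select periods $t_1<\dots<t_J$ at least $\lceil\log^4n\rceil$ apart. By thickness we can arrange that $J=n^{1-o(1)}$ and $t_1=n^{1-o(1)}$. Form $W_j$ from $Z_{t_j}$ by keeping only the last $\ell=\lfloor\log^2n\rfloor$ terms of (3) in each coordinate.

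By regularity, the $W_j$ use disjoint sets of draws and are independent. All retained indices $k$ lie in $[n^{1-o(1)},n]$. The discarded weight is at most $(1-\lambda_n)^\ell\to0$, so $\|Z_{t_j}-W_j\|\to0$ uniformly. It is enough to find $\beta<1$ such that, for large $n$ in the subsequence,
$$\Pr(W_j\le x+\eta/2)\ge n^{-\beta}\quad\text{for all }j. \tag{4}$$
Indeed, all $J$ trials then fail with probability at most $\exp(-Jn^{-\beta})\to0$, while $t_1\to\infty$.

Suppose that $c<\infty$. For the retained indices, $\lambda_n\le\lambda_k\le(c+o(1))/\log k$, so $\lambda_k/\lambda_n\to1$ uniformly. For any choice $j=j(n)$, therefore,
$$\lambda_n\log \mathbb E\, e^{\sigma W^\phi_j/\lambda_n}
=\sum_k(P_k-P_{k-1})\,\psi(P_k\lambda_k/\lambda_n)\longrightarrow G(\sigma).$$
The coordinates are independent, so the limit for the vector $W_j$ is $G^a$.

When this limit is everywhere finite and differentiable, the Gärtner–Ellis theorem (Dembo and Zeitouni (1998, Theorem 2.3.6), at speed $1/\lambda_n$) gives
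$$\liminf\lambda_n\log\Pr(W_j\in O)\ge-\inf_OI^a\quad\text{for every open }O.$$
Moving $x$ slightly toward $\bar y^a$ gives a point $x'$ with $\|x'-x\|<\eta/2$ and $I^a(x')<c$. Take $O$ to be the open ball of radius $\eta/2$ about $x$, and let $j(n)$ minimize the probability. We obtain (4) for any $\beta\in(I^a(x')/c,1)$.

Suppose that $c=\infty$. For a constant $H$, consider the event that the last $\lceil H/\lambda_n\rceil=o(\log n)$ draws in every coordinate are within $\eta/4$ of the bottom of their support. It has probability $n^{-o(1)}$, and these draws carry weight at least $1-e^{-H}$. For large $H$ the event implies $W_j\le x+\eta/2$. Thus (4) holds with $\beta=1/2$.

**Q.E.D.**

We next transfer Lemma 2 to the learning process, in which sampling is endogenous. Let
$$U^a_\eta=\{v: v\ge x-\eta\text{ for some }x\in K^a\}.$$
Let $p^a_\eta(v)$ be the probability that the evaluation vector of $a$, started at $v$, would stay in $U^a_\eta$ forever if $a$ were chosen in every period. Finally, define
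$$g^a(w)=\min_{\delta\in D,\ x\in K^a}\delta\cdot(x-w),\qquad M(a,b)=\max_{w\in K^b}g^a(w). \tag{5}$$
We call $M(a,b)$ the *margin* of $a$ over $b$. It is positive when $b$ can fall to evaluations that no long-run fluctuation of the belief, or of the evaluations of $a$, makes attractive again.

**Lemma 3:** *Under Assumptions 1, 7 and 8, the following hold for every $\eta>0$.*

*(i) Fix $w\in K^a$. Almost surely, if $a$ is chosen infinitely often, then all limit points of $v^a_t$ lie in $K^a$, and $v^a_t\le w+\eta$ infinitely often.*

*(ii) For $S\subset A$, the probability that $v^a_t\in U^a_\eta$ for all $t$ and all $a\in S$ is at least $\prod_{a\in S}p^a_\eta(v^a_0)$. Moreover, $p^a_\eta(v)>0$ for $v\ge\bar y^a$, and $p^a_\eta(v)\to1$ as $\min_\phi v_\phi\to\infty$.*

*(iii) Suppose that Assumption 9(ii) also holds. Almost surely, if she settles on $a$, then $g^a(v^b_\infty)\ge0$ for all $b\ne a$.*

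**Proof:** We use the standard construction with one independent tape per action. The $n$-th choice of $a$ yields the $n$-th entry of an i.i.d. sequence of signal–payoff pairs. Conditional on the signals on this tape, the evaluation vector after $n$ entries is the $Z_n$ of Lemma 2. This proves (i), and the independence of the tapes gives the product bound in (ii).

Start the tape process at $\bar y^a$, and fix $\xi\in(0,1)$. By Lemma 2(i), for some $n_0$ the event
$$E=\{Z_n\in U^a_\eta\text{ for all }n>n_0\}$$
has probability above $1-\xi$. Raising the initial vector raises every $Z_n$ and preserves membership in $U^a_\eta$. Through entry $n_0$, the initial value keeps weight at least $\prod_{k\le n_0}(1-\lambda_k)>0$ in each coordinate. A sufficiently high initial vector therefore ensures $Z_n\ge\bar y^a$ for $n\le n_0$. Hence $p^a_\eta(v)\to1$.

For positivity, let $E'$ be the event that each of the first $n_0$ payoffs is at least its conditional mean. Given the signals, $E'$ has probability bounded away from zero, and both $E$ and $E'$ are increasing in the independent payoffs. Increasing events under a product measure are nonnegatively correlated (Harris (1960)), so $\Pr(E\cap E')>0$. On this intersection $Z_n\in U^a_\eta$ for all $n$. This completes (ii).

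For (iii) we construct the same law differently. Draw the signals in calendar time, with counts $N(t)$, and use an independent payoff tape for each pair $(a,\phi)$. If she settles on $a$, then for some nonnegative integer vector $k$ and all large $t$,
$$v^{a,\phi}_t=X^\phi_{N_\phi(t)-k_\phi}.$$
Conditioning on the signals fixes $N(t)$ and $\delta_t$. Apply Lemma 2(ii) to the thick sets of Assumption 9(ii), simultaneously for all $k$, all rational tolerances, and countable dense sets of $\delta\in D$ and $x\in K^a$. Almost surely, if she settles on $a$, we obtain
$$\liminf_t\,\delta_t\cdot(v^a_t-w)\le g^a(w)\quad\text{for every }w\in\mathbb R^\Phi.$$
If $g^a(v^b_\infty)<0$, then $V^a_t<V^b_t$ infinitely often. By (B), this is incompatible with settling on $a$.

**Q.E.D.**

**Lemma 4:** *Suppose that Assumptions 1, 7, 8 and 9(i) hold, that $a\neq b$, and that $M(a,b)\ge3\eta>0$. Almost surely, if $v^a_t\in U^a_\eta$ for all large $t$, then $b$ is chosen finitely often.*

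**Proof:** Let $w\in K^b$ attain $M(a,b)$. The minimum in (5) is unchanged when $D$ is replaced by its convex hull. Hence, on the event in question, for all large $t$,
$$V^a_t\ge\delta_t\cdot w+M(a,b)-\eta-o(1)>\delta_t\cdot w+\eta .$$
From some period on, therefore, $b$ is not a best response whenever $v^b_t\le w+\eta$.

Suppose that $b$ is chosen infinitely often. By Lemma 3(i) and (B), there are arbitrarily late $t$ at which $v^b_t\le w+\eta$ and $a(t+1)$ is a best response. Then $a(t+1)\ne b$. By induction, $v^b$ stays frozen and $b$ is never chosen again, a contradiction.

**Q.E.D.**

Given the evaluation rule, call a problem *rigid* if the decision maker almost surely settles, for all initial payoff evaluations and all decision rules allowed by Assumptions 1 and 8.

**Theorem 5:** *Suppose that Assumptions 1, 7, 8 and 9 hold.*

*(i) If $\max[M(a,b),M(b,a)]>0$ for all distinct $a$ and $b$, the problem is rigid.*

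*(ii) If $\max[M(a,b),M(b,a)]<0$ for some distinct $a$ and $b$, the problem is not rigid. Specifically, let $v^a_0\ge\bar y^a$ and $v^b_0\ge\bar y^b$, and let all other initial evaluations lie strictly below the payoff supports of $a$ and $b$. Then both $a$ and $b$ are chosen infinitely often with positive probability. This probability tends to one as all coordinates of $v_0^a$ and $v_0^b$ tend to infinity.*

*(iii) As all initial evaluations tend to infinity, the probability of settling on $a$ tends to one if $\min_{b\ne a}M(a,b)>0$, and to zero if $\min_{b\ne a}M(a,b)<0$.*

*Part (i) and the first half of (iii) do not require Assumption 9(ii).*

**Proof:** (i) Let $M(a,b)>0$. If $a$ is chosen infinitely often, Lemma 3(i) puts $v^a_t$ in $U^a_\eta$ eventually, for every $\eta>0$. By Lemma 4, $b$ is then chosen finitely often. Thus no two actions are both chosen infinitely often.

(ii) We first note that, if $M(a,b)<-\eta$, then
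$$g^a(v)\le M(a,b)+\eta<0\quad\text{for all }v\in U^b_\eta. \tag{6}$$
By Lemma 3(iii), she then almost surely does not settle on $a$ on the event that $v^b_t$ stays in $U^b_\eta$.

Choose $\eta>0$ with both margins below $-\eta$. No action other than $a$ and $b$ is ever a best response, so none is ever chosen. By (6), its counterpart with $a$ and $b$ exchanged, and Lemma 3(ii), she settles on neither with probability at least
$$p^a_\eta(v^a_0)\,p^b_\eta(v^b_0). \tag{7}$$
This product is positive and has the stated limit.

(iii) If all margins of $a$ are at least $3\eta>0$, Lemmas 3(ii) and 4 show that she settles on $a$ with probability at least $p^a_\eta(v_0^a)$. If $M(a,b)<-\eta<0$, then by (6) this probability is at most $1-p^b_\eta(v^b_0)$.

**Q.E.D.**

Adding a constant $z_a$ to all payoffs of each action $a$ translates $K^a$ by $z_a$ and changes $M(a,b)$ by $z_a-z_b$. Theorem 5 therefore decides rigidity for all $z\in\mathbb R^A$ outside finitely many hyperplanes.

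## 5. Classification of Averaging Rules

We now drop Assumption 9 and let beliefs follow
$$\delta_t=(1-\theta_t)\delta_{t-1}+\theta_te_{\phi(t)}. \tag{8}$$
Here $e_\phi$ is the point mass at $\phi$, and $(\theta_t)$ is any gain sequence. Recall that $\kappa=\limsup\theta_t\log t$.

A problem satisfying Assumption 7 has *full support* if, for each $a$, the support of $F^{a,\phi}$ is finite and independent of $\phi$. The pair $(\lambda,\theta)$ is *generically rigid* if every full-support problem is rigid after its payoffs are shifted by $z$, for Lebesgue-almost every $z\in\mathbb R^A$.

The following bound says that a rare payoff has little long-run influence when $c$ is finite.

**Lemma 6:** *Suppose that a payoff equals $y_0$ with probability $1-q$, where $0<q<1$, and always lies within $C>0$ of $y_0$. Then $I(x)\le c<\infty$ implies $|x-y_0|\le C(c+1)/\log(1/q)$.*

**Proof:** Translate so that $y_0=0$. By convexity, $G(\sigma)\le\Lambda(\sigma)\le q(e^{C|\sigma|}-1)$. Take $\sigma$ with the sign of $x$ and $|\sigma|=\log(1/q)/C$. Then $G(\sigma)\le1$, so $|\sigma||x|\le c+1$.

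**Q.E.D.**

**Theorem 7:** *Suppose that Assumptions 1, 7 and 8 hold and that beliefs follow (8).*

*(i) The pair $(\lambda,\theta)$ is generically rigid if and only if $c=\infty$ or $\kappa=0$.*

*(ii) The following property holds if and only if $c=\infty$: in every full-support problem with distinct minimal payoffs, she almost surely settles on the maximin action whenever $v^a_0\ge\bar y^a$ for all $a$.*

**Proof:** Suppose that $c=\infty$. Let $D$ be the set of vertices, so that Assumption 9(i) holds. In a full-support problem, $M(a,b)=m(a)-m(b)$, where $m$ denotes the minimal payoff. Theorem 5(i) gives generic rigidity. If $v^{\hat a}_0\ge\bar y^{\hat a}$, then $v^{\hat a}_t\ge m(\hat a)$ for all $t$, so $v^{\hat a}_t\in U^{\hat a}_\eta$ for every $\eta>0$. Lemma 4 then eliminates every other action.

Suppose that $\kappa=0$. Apply Lemma 2(i) with one coordinate, gains $\theta_t$, and the indicators of a given signal as the draws. It gives $\delta_t\to\pi$. With $D=\{\pi\}$,
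$$M(a,b)=\rho_c(a)-\rho_c(b),\qquad\text{where }\rho_c(a)=\min_{x\in K^a}\pi\cdot x. \tag{9}$$
For almost every shift the numbers $\rho_c(a)$ are distinct, and Theorem 5(i) applies.

Suppose that $c<\infty$ and $\kappa>0$. Take two equally likely states, and a signal that misreports the state with probability $\varepsilon$. Let the payoff vectors across states be $(1,-1)$ for action $a$ and $(-2,2)$ for action $b$. The signals are fair coin tosses for every $\varepsilon$.

The difference $d_t=\delta_t(1)-\delta_t(2)$ is a recursive average of symmetric $\pm1$ draws. Since $\kappa>0$, the corresponding set $K$ contains a negative number. By Lemma 2(ii) and symmetry, there is $\alpha>0$, depending only on $\kappa$, such that almost surely each of $d_t<-\alpha$ and $d_t>\alpha$ occurs infinitely often.

Put $\eta=\alpha/8$. By Lemma 6, choose $\varepsilon>0$ so small that $K^a$ and $K^b$ lie within $\eta$ of $(1,-1)$ and $(-2,2)$. Now shift payoffs by any $z$ with $\|z\|<\eta$, and start from evaluations at least equal to the means. With probability at least the positive product (7), both evaluation vectors stay in their sets $U_\eta$ forever.

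Suppose that on this event she settles on $a$. By Lemma 3(i), for large $t$,
$$v^a_t\le(1,-1)+3\eta,\qquad v^b_t\ge(-2,2)-3\eta .$$
Then $V^a_t-V^b_t\le3d_t+6\eta$, which is negative infinitely often. This contradicts (B). Settling on $b$ is excluded in the same way, using $V^b_t-V^a_t\le-3d_t+6\eta$. Rigidity thus fails for an open set of shifts, which completes (i).

Finally, let $c<\infty$, with $\kappa$ arbitrary. Let $b$ pay $0$. Let $a$ pay $1$ with probability $1-\varepsilon$ and $-1$ otherwise, independently of the signal. Take $D$ to be the set of vertices. For small $\varepsilon$, Lemma 6 gives $M(a,b)>0$. By Lemmas 3(ii) and 4, she settles on $a$ with positive probability whenever $v_0^a\ge\bar y^a$, although $b$ is maximin.

**Q.E.D.**

The two-state problem in this proof also shows that Theorem 1 is sharp in order. Take $\lambda_n=c/\log(n+n_0)$ with any $0<c<\infty$ and $n_0>e^c$. Use a constant belief gain, correct initial evaluations, and a decision rule with inertia. Assumptions 1 through 4 and 6 hold.

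Since evaluations remain in $[-2,2]$, the erasing property in Assumption 5 holds for $\mu<1$ with
$$s_n=\left\lceil\frac{\log(5/\mu)}{c}\,\log(n+n_0)\right\rceil .$$
Yet, for small $\varepsilon$, she fails to settle with positive probability. Hence $o(\log n)$ cannot be weakened to $O(\log n)$.

## 6. Almost Perfect Monitoring

We return to the entrepreneur of Section 2. She satisfies Assumptions 1, 7, 8 and 9, with $D$ the set of vertices.

**Proposition 8:** *Fix $p\in(0,1)$. For all small $\varepsilon>0$ there is $c^*(\varepsilon)=(\log2)\log(1/\varepsilon)+O(1)$ with the following properties. If $c>c^*(\varepsilon)$, the entrepreneur almost surely settles on the safe action. If $c<c^*(\varepsilon)$, she chooses both actions infinitely often with positive probability, and this probability tends to one as both initial evaluations of the uncertain action tend to infinity.*

**Proof:** Let $a$ be the safe action and $b$ the uncertain one. Then $K^a=\{0\}$ and $v^a_t=0$ for all $t$. For small $\varepsilon$, the mean of $F^{b,B}$ is positive and the mean of $F^{b,R}$ is negative. The latter fact gives $M(b,a)<0$. Also,
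$$M(a,b)=-\min_{w\in K^b}\max[w_B,w_R].$$

Put $c^*=I^{b,B}(0)$. If $c>c^*$, continuity gives a point of $K^b$ with $w_B<0$ and with $w_R$ equal to its mean. Then $M(a,b)>0$, and Lemma 4 applies. If $c<c^*$, convexity gives $w_B>0$ throughout the compact set $K^b$. Then $M(a,b)<0$, and the bound (7) applies with $p^a_\eta(0)=1$.

It remains to estimate $c^*$. Let $q$ be the probability of a recession given $B$, and put $L=\log(1/q)=\log(1/\varepsilon)+O(1)$. Given $B$, the payoff is $100$ minus $200$ times a Bernoulli variable with mean $q<1/2$. Rescaling gives
$$c^*=\sup_{\sigma\ge0}\left[\frac\sigma2-\int_0^\sigma\frac{\log(1-q+qe^u)}{u}\,du\right].$$
The difference $\log(1-q+qe^u)-(u-L)^+$ is nonnegative. It is at most $que^u$ for $u\le L$, and at most $e^{L-u}$ for $u\ge L$. Replacing the logarithm by $(u-L)^+$ therefore changes the supremum by at most $1+1/L$. After the replacement, the supremum is attained at $\sigma=2L$ and equals $L\log2$.

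**Q.E.D.**

Every finite $c$ is below $c^*(\varepsilon)$ once $\varepsilon$ is small. Within this class of rules, therefore, the entrepreneur is certain to end with the safe action for arbitrarily small $\varepsilon>0$ exactly when $c=\infty$.

## 7. Discussions

### 7.1. From Expected Payoff to Maximin

Suppose that beliefs converge to $\pi$. By (9) and Theorem 5(iii), a very optimistic decision maker settles with high probability on the maximizer of $\rho_c$, when it is unique. For $0<c<\infty$ the constraint $I^a\le c$ is strictly feasible, and Lagrange duality gives
$$\rho_c(a)=\sup_{\sigma>0}\ \frac{-c-\sum_\phi G^{a,\phi}(-\sigma\pi_\phi)}{\sigma}. \tag{10}$$
This resembles the entropic value-at-risk of Ahmadi-Javid (2012), with $G$ in place of the cumulant generating function.

The index is nonincreasing in $c$. At $c=0$ it is the expected payoff, and at $c=\infty$, under full support, it is the minimal payoff. Thus $c$ acts as a coefficient of risk aversion for a person who only ever compares subjective expected payoffs.

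### 7.2. Finer Signals

Split a signal into two, with shares $\alpha$ and $1-\alpha$ and with cumulant generating functions $\Lambda_1$ and $\Lambda_2$. Convexity of these functions and concavity of the logarithm give
$$\Lambda_1(\alpha\sigma)+\Lambda_2((1-\alpha)\sigma)\le\alpha\Lambda_1(\sigma)+(1-\alpha)\Lambda_2(\sigma)\le\Lambda(\sigma).$$
By (10), for $0<c<\infty$ such a refinement weakly raises the index of every action toward its expected payoff. At $c=\infty$, a refinement that preserves full support leaves the index unchanged.

### 7.3. Further Remarks

Theorem 1 allows history-dependent environments, but Theorems 5 and 7 are proved only for i.i.d. problems whose signals do not depend on the action. Theorem 5 leaves zero margins undecided. Its negative statements also need Assumption 9(ii), which we do not claim for belief gains of order $1/\log t$. Theorem 7 classifies those rules, but an exact criterion for individual problems under them remains open.
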